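\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\tr}{tr}

\title{Transporting causal (in)direct effects when sites record different
categorical variables: a complete criterion for smooth formulas, and
undecidability in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of transported stochastic (in)direct effects rely on sufficient
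conditions for identification. We ask exactly when these effects can be
transported. We allow unmeasured confounding, multiple mediators, and any
number of studies, each with its own site-specific mechanisms and its own
recorded variables. We assume positivity, categorical variables with
unspecified numbers of levels, and baseline covariates that include their own
parents and are recorded in every study. We give a graphical criterion that is
necessary and sufficient for an effect to be a smooth function of the observed
distributions. If at most one study omits a parent of a recorded,
non-randomized variable, the criterion characterizes transportability itself
and can be checked in polynomial time. With two such studies, an effect can be
transportable although no smooth formula exists. For general designs
transportability is undecidable, even with three mediators, a common outcome
model and no latent variables. The same holds for the average treatment
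effect, so no effective extension of the do-calculus is complete for this
problem.
\end{abstract}

\section{Introduction}

A program that helps in one city may do harm in another, and mediation
analysis is one way to ask why. Motivated by the Moving to Opportunity (MTO)
housing experiment, \citet{RD} showed how to estimate stochastic direct and
indirect effects \citep{VVR} in a target site where the outcome is never
observed. They learn the outcome regression in source sites and everything
else in the target. Their identification result is a sufficient condition for
one design. It requires that there be no unmeasured mediator--outcome
confounding, that the outcome regression be common to all sites, and that
every other variable be recorded everywhere. They regard the second
requirement as the most doubtful one in MTO. The third can fail when studies
are planned separately \citep{Beclin}.

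The general question is the following. We are given a causal diagram, a list
of the mechanisms that may differ between sites, and a list of what each study
randomized and recorded. Can the effect be transported?

Complete answers are known for many estimands when every study records all the
non-latent variables. They cover total effects \citep{TP,SP,HV}, their
transport \citep{BP,LCB}, stochastic interventions with a given distribution
\citep{CB}, path-specific effects \citep{Shpitser} and counterfactuals
\citep{CLB}. Our problem differs in two ways. First, the distribution of the
stochastic intervention is itself a causal quantity, so the same unknown
mechanism may enter the estimand several times. Second, the studies record
different variables. For total effects with different recorded variables,
\citet{LB} gave a sufficient criterion and \citet{THK} gave a search over
do-calculus derivations. To our knowledge, no matching necessary condition was
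known, and it was not known whether a complete algorithm exists.

We prove three results. They assume positivity and categorical variables with
unspecified numbers of levels. They also assume that the baseline covariates
include their own parents and are recorded in every study.
\begin{enumerate}[1)]
\item A stochastic mean is a smooth function of the observed distributions if
and only if a certain graph can be partitioned into pieces, each supplied by
one study. A direct or indirect effect that is not identically zero has such a
formula if and only if both of its means do (Theorem~\ref{thm:smooth}).
\item If at most one study omits a parent of a recorded, non-randomized
variable, this criterion is necessary for transportability of any kind and can
be checked in polynomial time (Theorem~\ref{thm:onegap}). This covers complete
sources with a target that lacks any set of variables other than the
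covariates.
\item For general designs, no algorithm decides whether an indirect effect, or
an average treatment effect, is transportable (Theorem~\ref{thm:undec}).
\end{enumerate}

Several ingredients come from earlier work. The sufficiency proof uses the
factorization of \citet{TP} and the idea of \citet{LB} of covering a query by
marginalized factors from different studies. Our graph is a variant of the
twin network \citep{Balke}. The necessity proof builds on the parity
constructions of \citet{SP} and on perturbations of the uniform distribution
as in \citet{Evans}. Undecidability is known for determinacy of database
queries \citep{GM} and for implications between conditional independences
\citep{Li}. We use neither result, but the device of mixing two models that
agree on the data is familiar from the first. The use of a group element that
acts as minus the identity is familiar from quantum correlations
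\citep{Slofstra}.

Section~\ref{sec:not} sets out the model and the estimands.
Section~\ref{sec:crit} gives the criterion, and Section~\ref{sec:undec} treats
transportability without a smooth formula. Section~\ref{sec:ex} applies the
criterion to the MTO diagram, and Section~\ref{sec:conc} concludes. Proofs are
in the appendix.

\section{Notation and definition of transportability}\label{sec:not}

Let $\cG$ be an acyclic graph with directed and bidirected edges on a finite
set $V$ of variables. The set $V$ contains a treatment $A$, an outcome $Y$, a
set $W$ of baseline covariates and a set $M$ of mediators, all disjoint. It
may contain any other variables, such as intermediate confounders. We write
$\pa(v)$ for the parents of $v$, $\fa(v)=\{v\}\cup\pa(v)$, and
$\pa(D)=\bigcup_{v\in D}\pa(v)$.

Each bidirected edge $e$ carries a latent variable $U_e$. The latent variables
are independent and have the same distribution in all sites. In the target
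population, $v$ is drawn from a kernel $f_v$ given its parents and the latent
variables on its bidirected edges.

A \emph{design} consists of $\cG$ and finitely many studies $s$, each
described by three subsets of $V$. The variables in $\Delta_s$ have their own
unrestricted kernels in that study, and all others have the target kernels.
The variables in $O_s$ are recorded, and those in $X_s\subseteq O_s$ are
randomized. The study reveals the distribution $\P_s$ of $O_s\setminus X_s$
under every setting of $X_s$. We assume:
\begin{enumerate}[(i)]
\item every variable in $V$ has finitely many levels, and all kernels are
strictly positive;
\item $\pa(W)\subseteq W$, and $W\subseteq O_s$ for every $s$;
\item study $0$ takes place in the target and does not randomize $W$, that is,
$\Delta_0=\emptyset$ and $X_0\cap W=\emptyset$.
\end{enumerate}
The set $W$ may be empty, and it may be confounded with any other variable.

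\subsection{Transported stochastic (in)direct effects}

Split $M$ into blocks $M^1,\dots,M^K$. Fix two levels $a'\ne a^\star$ of $A$,
a vector $\ba=(a_0,\dots,a_K)\in\{a',a^\star\}^{K+1}$, and a real score $\ell$
on the levels of $Y$. Independently given $W$, draw each block $M^k$ from its
distribution under treatment $a_k$. Assign these draws together with treatment
$a_0$. The mean outcome in the target is then
\begin{equation}\label{eq:theta}
\theta(\ba)=\sum_{w,m,y}\ell(y)\,\p(w)\,\p\{y\mid \Do(a_0,m),w\}
\prod_{k=1}^K\p\{m^k\mid \Do(a_k),w\}.
\end{equation}
An \emph{effect} is a difference $\theta(\ba)-\theta(\tilde\ba)$ in which
$\ba$ and $\tilde\ba$ differ in exactly one coordinate $j$. It is direct if
$j=0$, and indirect through $M^j$ otherwise. With $K=1$ these are the effects
of \citet{RD}. Larger $K$ gives mediator-specific effects in the manner of
\citet{VD}. With $M=\emptyset$ and $K=0$ we obtain the average treatment
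effect.

A parameter is \emph{transportable} if, for all finite state spaces and all
$(a',a^\star,\ell)$, any two models with the same $(\P_s)_s$ give it the same
value. It is \emph{smoothly transportable} if, for all such choices, it equals
$\Psi\{(\P_s)_s\}$ in every model, for some infinitely differentiable function
$\Psi$ on the set of strictly positive probability tables. Formulas obtained
from the do-calculus by marginalizing, conditioning and multiplying are smooth
in this sense. By the delta method, a smooth formula has an asymptotically
linear plug-in estimator at every positive distribution.

\section{Graphical criterion for $\theta$}\label{sec:crit}

For $D\subseteq V$, let $Q[D]=\E_U\prod_{v\in D}f_v$. This is the target
distribution of $D$ when all other variables are set by intervention. The
\emph{districts} of $D$ are its connected components under the bidirected
edges with both ends in $D$.

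Formula (\ref{eq:theta}) involves $K+1$ hypothetical worlds. Let $T_0=\{Y\}$,
and let $D_0$ consist of $W$ and the ancestors of $Y$ after $A$ and $M$ are
deleted from $\cG$. (A variable counts as its own ancestor.) For $k\ge1$, let
$T_k=M^k\cap\pa(D_0)$, and let $D_k$ consist of $W$ and the ancestors of $T_k$
after $A$ is deleted. A district of $D_k$ is \emph{active} if it is not
contained in $W$. Let $W_k$ be the set of covariates in active districts of
$D_k$.

A covariate is \emph{idle} if it has no child in any $D_k$ and lies in at most
one $W_k$. We remove idle covariates from $W$ one at a time, recomputing these
sets, until none is left. Removed covariates remain in $V$. From now on $W$
denotes the reduced set.

The set of \emph{nodes} is
$\cN=\{(k,v): v\text{ lies in an active district of }D_k\}$. The following
label says where world $k$ obtains the value of a variable $u$:
\[
\lambda_k(u)=
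\begin{cases}
\ast & \text{if } u\in W,\\
a_k & \text{if } u=A,\\
j & \text{if } k=0 \text{ and } u\in M^j,\\
k & \text{otherwise.}
\end{cases}
\]
The \emph{query graph} on $\cN$ has an edge $(k,u)\leftrightarrow(k,v)$
whenever $u\leftrightarrow v$ in $\cG$. It has an edge
$(\lambda_k(u),u)\to(k,v)$ for every $u\in\pa(v)\setminus(W\cup\{A\})$. The
outcome belongs only to $D_0$, and every node whose variable is outside $W$
has a directed path to $(0,Y)$.

\begin{lemma}[Representation of $\theta$]\label{lem:rep}
Under (i)--(iii), removing an idle covariate does not change $\theta(\ba)$,
and
\begin{equation}\label{eq:rep}
\theta(\ba)=\sum\ell(x_{0,Y})\,\p(w)\prod_{k=0}^K\frac{Q[D_k]}{\p(w)},
\qquad
\frac{Q[D_k]}{\p(w)}=\frac{1}{Q[W_k]}\prod_{C\text{ active in }D_k}Q[C].
\end{equation}
The sum is over $w$ and over one index $x_{k,v}$ for each node with
$v\notin W$. The factors of world $k$ read $W$ at $w$, $A$ at $a_k$, and any
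other variable $u$ at $x_{\lambda_k(u),u}$.
\end{lemma}

Fix a study $s$. In $\cG$ and in the query graph, a \emph{link} is a
bidirected edge, or a directed edge whose tail variable is not in $O_s$. A
\emph{piece} is a connected component of $\cN$ under links. Every piece is a
union of active districts. Study $s$ \emph{supplies} its piece $\cB$, with set
of variables $B$, if three conditions hold.
\begin{enumerate}[(S1)]
\item No variable occurs in two nodes of $\cB$. If $(k,u),(k',v)\in\cB$ and
$k\ne k'$, then $\cG$ has no edge $u\leftrightarrow v$, and
$\lambda_k=\lambda_{k'}$ on $\fa(u)\cap\fa(v)$.
\item $B\cap(\Delta_s\cup X_s)=\emptyset$. Also $A\in O_s$ if $A\in\pa(B)$,
and $Y\in O_s$ if $Y\in B$.
\item Start from $F=V\setminus X_s$. Alternately replace $F$ by the ancestors
of $B$ within $F$, and by the component of $F$ under links that contains $B$,
until $F$ stops changing. The final set, called the \emph{closure} of $B$,
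equals $B$.
\end{enumerate}
Condition (S1) says that the piece could occur in a single world. Condition
(S2) says that the study shares its mechanisms with the target. Condition (S3)
says that the piece can be separated from the rest of the study. We call $\ba$
\emph{partitionable} if $\cN$ is a disjoint union of supplied pieces, which
may come from different studies.

\begin{theorem}[Complete criterion for smooth formulas]\label{thm:smooth}
Under (i)--(iii), the following are equivalent:
\begin{enumerate}[(a)]
\item $\theta(\ba)$ is smoothly transportable;
\item $\ba$ is partitionable;
\item $\theta(\ba)$ has a formula, the same for all state spaces, built from
$\ell$ and the observed probabilities by sums, products, and quotients with
positive denominators.
\end{enumerate}
Let $\tilde\ba$ differ from $\ba$ only in coordinate $j$. If
$A\notin\pa(D_j)$, the effect $\theta(\ba)-\theta(\tilde\ba)$ is zero.
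Otherwise it is smoothly transportable if and only if $\ba$ and $\tilde\ba$
are both partitionable. Deciding (b) is NP-complete.
\end{theorem}

The main content of the theorem is necessity. No further smooth formula arises
from the repeated mechanisms in (\ref{eq:rep}), from the division by $\p(w)$,
or from cancellation between the two means. Necessity follows from one family
of models in which the studies see only the pieces they supply. For
$\cA\subseteq\cN$, write $\epsilon_\cA=\prod_{n\in\cA}\epsilon_n$.

\begin{lemma}[Test models]\label{lem:test}
Assume (ii) and (iii), and fix $\ba$. There is a family of models satisfying
(i), on common state spaces and indexed by $\epsilon\in\mathbb R^{\cN}$ near
$0$, with the following properties.
\begin{enumerate}[(a)]
\item Every entry of $\P_s$ is a linear combination of monomials
$\epsilon_\cA$, where $\cA$ is a possibly empty union of pieces supplied by
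study $s$.
\item Each $\theta(\tilde\ba)$ is a polynomial in $\epsilon$. The coefficient
of $\epsilon_\cN$ is nonzero if $\tilde\ba=\ba$. It is zero if
$\tilde a_j\neq a_j$ for some $j$ with $A\in\pa(D_j)$.
\end{enumerate}
\end{lemma}

We say that study $s$ \emph{has gaps} if
$\pa(O_s\setminus X_s)\not\subseteq O_s$. A study that lacks only a childless
outcome has no gaps. A study that records a mediator but omits one of its
parents has gaps, unless it randomizes that mediator.

\begin{theorem}[At most one study with gaps]\label{thm:onegap}
Assume (i)--(iii), and suppose that at most one study has gaps. Then each mean
$\theta(\ba)$, and each direct or indirect effect, is transportable if and
only if it is smoothly transportable. Moreover, $\ba$ is partitionable if and
only if every node lies in a supplied piece, and this can be checked in
polynomial time.
\end{theorem}

\section{Transportability without a smooth formula}\label{sec:undec}

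\subsection{Two studies with gaps}

Theorem~\ref{thm:onegap} fails once two studies have gaps. Consider
$A\to M_1\to Y$ and $A\to M_2\to Y$, with $K=1$ and a target that records only
$A$. Source 1 records everything and has $\Delta_1=\{M_1,M_2\}$. Source 2
omits $M_1$ and has $\Delta_2=\{M_2\}$. Source 3 omits $M_2$ and has
$\Delta_3=\{M_1\}$.

Let $b$ be the matrix with entries $\E\{\ell(Y)\mid m_1,m_2\}$, and let $u_j$
be the target distribution of $M_j$ under $a^\star$. The three sources reveal
$b$, $u_1^\top b$ and $bu_2$. The Moore--Penrose inverse satisfies $bb^+b=b$,
so
\[
\theta(a',a^\star)=u_1^\top b\,u_2=(u_1^\top b)\,b^+\,(bu_2).
\]
Hence $\theta(a',a^\star)$ is transportable, with no rank condition. Similar
identities appear for path queries in databases \citep{Afrati} and in proximal
inference \citep{KMU}. The supplied pieces have variable sets $\{Y\}$,
$\{M_1,Y\}$ and $\{M_2,Y\}$, and no selection of them partitions the nodes. By
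Theorem~\ref{thm:smooth} there is no smooth formula, and therefore no
do-calculus formula.

\subsection{General designs}

One might try to restore completeness by adding such identities to the
do-calculus. The next theorem shows that this cannot succeed.

\begin{theorem}[Undecidability]\label{thm:undec}
Consider designs satisfying (i)--(iii) that have one block of three mediators,
$W=\emptyset$, no bidirected edges, no randomized variables, and an outcome
mechanism common to all sites. No algorithm decides, given such a design,
whether the indirect effect $\theta(a',a')-\theta(a',a^\star)$ is
transportable. The designs in which it is transportable are not even
recursively enumerable. Both statements also hold for the average treatment
effect.
\end{theorem}

Thus every sound calculus whose derivations can be checked mechanically misses
some transportable effect. The theorem depends on the numbers of levels being
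unspecified, as they are in nonparametric identification. For fixed state
spaces these designs can be decided by real algebra \citep{Tarski}.

The proof encodes a finitely presented group in the pattern of omitted
variables. Two models that agree in every study yield a matrix representation
of the group. Their effects can differ precisely when a given word is
nontrivial in some finite quotient of the group.

\section{Illustrative example}\label{sec:ex}

Take the diagram of \citet{RD}, with all forward arrows among $W,A,Z,M,Y$. In
MTO, $A$ is the voucher offer, $Z$ is its use, and $M$ describes the school
environment. The source records everything and has $\Delta_1=\{W,A,Z,M\}$. The
target omits $Y$. The target supplies $(0,Z)$, $(1,Z)$ and $(1,M)$, and the
source supplies $(0,Y)$. Then (\ref{eq:rep}) is their identification formula.

Theorem~\ref{thm:onegap} settles the variations of this design. Both effects
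remain transportable if we add $Z\leftrightarrow M$. Neither is transportable
if we add $Z\leftrightarrow Y$, because the piece $\{(0,Z),(0,Y)\}$ violates
(S2) in both sites. Neither is transportable if the target omits $Z$, because
then no supplied piece contains $(0,Z)$. Neither is transportable if we add
$M\leftrightarrow Y$, because the closure of $\{Y\}$ in the source is
$\{M,Y\}$.

In the last case, suppose that $M$ affects $Y$ only through a variable $R$,
such as the peer group, with parents $W,A,Z,M$. Let both sites record $R$, and
let its mechanism differ between them. Every node is now supplied, and
\begin{multline*}
\theta(a',a^\star)=\sum_{w,z,m,r}\p_0(w)\,\p_0(z\mid a',w)\,
\p_0(m\mid a^\star,w)\,\p_0(r\mid a',z,m,w)\\
\times\sum_{m'}\p_1(m'\mid a',z,w)\,\E_1\{\ell(Y)\mid a',z,m',r,w\},
\end{multline*}
where subscripts denote studies. This front-door formula holds although the
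mediator and outcome are confounded and the outcome regression differs between
sites.

\section{Conclusions}\label{sec:conc}

Under (i)--(iii), we characterized the designs in which transported stochastic
(in)direct effects have smooth formulas. When at most one study has gaps,
these are all the designs in which the effects are transportable. For general
designs transportability is undecidable.

The counterexamples in Lemma~\ref{lem:test} may give many levels to any
variable, including the treatment. Known small state spaces or rank conditions
can therefore identify effects that fail the criterion. We have also not
addressed efficiency. A design may admit several partitions, and an efficient
estimator would in general have to combine them.

\appendix

\section{Representation, Lemma~\ref{lem:rep}}

\begin{proof}
We use two facts that follow directly from the definition of $Q$. First,
$Q[D]$ is the product of $Q[C]$ over the districts $C$ of $D$. Second, summing
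$Q[D]$ over a variable $v$ with no child in $D$ gives $Q[D\setminus\{v\}]$.

By the second fact, $\p(w)=Q[W]$, and the joint distribution of $T_k\cup W$ in
world $k$ is a margin of $Q[D_k]$. The factor $Q[D_0]$ involves only the
mediators in $T_1\cup\dots\cup T_K$, so the other mediators sum out of
(\ref{eq:theta}). This gives the first identity in (\ref{eq:rep}). The
districts of $D_k$ that are not active are districts of $W$, and their union
is $W\setminus W_k$. Cancelling them gives the second identity. Both
identities hold before and after any removal.

Let $v$ be idle, and let $w^-$ be $w$ without $x_v$. If $v\notin W_k$, the
second identity shows that the conditional distribution of $T_k$ given $w$
does not involve $x_v$. It therefore equals the conditional distribution given
$w^-$. At most one world remains. Multiplying its conditional distribution by
$\p(w)$ and summing over $x_v$ gives $\p(w^-)$ times its conditional
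distribution given $w^-$. So $\theta(\ba)$ is unchanged. Assumption (ii) is
preserved because $v$ has no child in $W$.
\end{proof}

\section{Test models, Lemma~\ref{lem:test}}

\begin{proof}
Each variable and each $U_e$ will be a tuple of coordinates. The $U_e$ are
uniform. We write kernels as densities with respect to uniform distributions,
so sums become averages. A \emph{bit} is a coordinate with values $\pm1$. A
covariate is \emph{passive} if it occurs in no node.

\medskip\noindent\textit{Step 1: tags.}
Give $A$ a tag $t_A\in\{a',a^\star\}$. Give every other variable outside $W$,
and every $U_e$, a tag in $\{0,\dots,K\}$. For $n=(k,v)$, let $\tau_n$ be the
indicator that $t_u=\lambda_k(u)$ for all $u\in\fa(v)\setminus W$, and that
$t_e=k$ for all bidirected edges $e$ at $v$.

\medskip\noindent\textit{Step 2: wires.}
A \emph{wire} is a bit with one or two \emph{ends}. Each end is a node or a
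passive covariate. We create the following wires.
\begin{itemize}
\item Each edge of the query graph has a wire with the same ends. It is stored
in the tail variable if the edge is directed, and in $U_e$ if it is
bidirected.
\item Each node $(k,v)$ with $A\in\pa(v)$ is the only end of a wire stored in
$A$.
\item The node $(0,Y)$ is the only end of a wire stored in $Y$. The score
$\ell$ is this bit.
\item If a covariate $v$ occurs in two or more nodes, order these nodes and
join consecutive ones by wires stored in $v$.
\item Any other covariate $v$ has a child $c$ in some $D_k$, because $v$ is
not idle. Store one wire in $v$. One end is the node of $v$, or $v$ itself if
it is passive. The other end is one node of $c$, or $c$ itself if it is
passive.
\end{itemize}
For a node or passive covariate $n$, let $\chi_n$ be the product of the wires
with an end at $n$. If $v$ is the variable of $n$, then $\chi_n$ depends only
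on $v$, its parents and its latent variables. It contains at least one bit
stored in $v$.

\medskip\noindent\textit{Step 3: masks.}
A \emph{mask} is a pair $g=(s,\cB)$ that satisfies (S1) and (S2) but not (S3).
Write $\cB_g$ for its piece, $B_g$ for the variables of the piece, and
$F_g\supsetneq B_g$ for the closure. The set $F_g$ is connected under the
links of study $s$, and every member of $F_g\setminus B_g$ has a child in
$F_g$.

Choose a spanning tree of links in $F_g$. For each $v\in F_g\setminus B_g$,
also choose one arrow from $v$ into $F_g$. Create a new bit for each tree edge
and a separate new bit for each chosen arrow. Store it in the tail variable,
or in $U_e$ for a bidirected edge. Let $\chi_{g,v}$ be the product of these
bits over the edges at $v$. Each bit occurs at two variables, so
\begin{equation}\label{eq:maskprod}
\prod_{v\in F_g}\chi_{g,v}=1 .
\end{equation}
Fix a tree edge joining some $b_g\in B_g$ to some $d_g\in F_g\setminus B_g$.
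For a number $\delta\in(0,1)$ chosen below, put $c_{g,v}=\delta$ for
$v\ne b_g$, and $c_{g,b_g}=-\delta^{1-|F_g|}$. Then
$\prod_{v\in F_g}c_{g,v}=-1$.

\medskip\noindent\textit{Step 4: kernels.}
Put $\pi_v=1+\chi_v/2$ if $v$ is a passive covariate, and $\pi_v=1$ otherwise.
Define
\begin{align*}
\beta_v&=\pi_v\prod_{g:\,v\in F_g\setminus B_g}(1+\delta\chi_{g,v}),\\
f_v&=\beta_v\Big\{1+\sum_{n=(k,v)\in\cN}\epsilon_n\tau_n\chi_n
\prod_{g:\,n\in\cB_g}(1+c_{g,v}\chi_{g,v})\Big\}.
\end{align*}
Averaging over the wires stored in $v$ removes the terms in $\epsilon$, or
removes $\chi_v$ if $v$ is passive. Each mask factor of $\beta_v$ has its own
arrow bit stored in $v$. Hence $\beta_v$ and $f_v$ both average to one. They
are positive for small $\epsilon$. In study $s$ we use $\beta_v$ for
$v\in\Delta_s$. The treatment levels $a'$ and $a^\star$ are the values of $A$
with the corresponding tag and with all bits equal to $1$.

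In the expansions below, each term is a product of a tag part, a wire part,
and one part for each mask. These parts involve disjoint coordinates, so they
can be averaged separately.

\medskip\noindent\textit{Step 5: proof of (a).}
Up to a constant, $\P_s$ is the product of the study's kernels over
$V\setminus X_s$, averaged over the latent and unrecorded variables. Expand it
in $\epsilon$. The terms are indexed by sets $\cA$ of nodes, with at most one
node per variable and none for variables in $\Delta_s\cup X_s$. Suppose that
the term of $\cA$ is nonzero.

The wire of every link is averaged, so $\cA$ contains both of its ends or
neither. Thus $\cA$ is a union of pieces. The one-ended wires stored in $A$
and $Y$ show that these pieces satisfy the rest of (S2). The product of the
tag indicators is nonzero, so they satisfy (S1).

Suppose that one of these pieces, $\cB$, violates (S3). Since
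$F_g\cap X_s=\emptyset$, the part of the mask $g=(s,\cB)$ is
$\prod_{v\in F_g}(1+c_{g,v}\chi_{g,v})$. All of its tree bits are averaged.
Every nonempty proper subset of $F_g$ contains exactly one end of some tree
edge. By (\ref{eq:maskprod}), the average is therefore
$1+\prod_{v\in F_g}c_{g,v}=0$. This contradiction proves (a).

\medskip\noindent\textit{Step 6: the distribution of $W$.}
Expand $Q[W]$ in the same way. A nonempty set of nodes whose variables lie in
$W$ is not a union of active districts. Some wire stored in a latent variable
therefore occurs once, and the term vanishes. By (ii), every link at a
covariate is bidirected. Hence each nonempty subset of
$W\cap(F_g\setminus B_g)$ contains exactly one end of some bidirected tree
edge, and each mask part averages to one. So $W$ has density
$\pi=\prod_{v\in W}\pi_v$.

The factor $\pi$ occurs once in every $Q[D_k]$. By (\ref{eq:rep}),
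$\theta(\tilde\ba)$ is the uniform average of
\begin{equation}\label{eq:avg}
\ell(x_{0,Y})\,\pi(w)\prod_{k=0}^K\ \prod_{v\in D_k}f_v/\pi_v
\end{equation}
over $w$, the indices $x_{k,v}$, and a separate copy of the latent variables
for each world. This is a polynomial in $\epsilon$.

\medskip\noindent\textit{Step 7: proof of (b).}
A term of (\ref{eq:avg}) with monomial $\epsilon_\cN$ selects the summand of
each node $(k,v)$ exactly once, in some world that contains $v$. We claim that
in a nonzero term this is world $k$. The claim holds for $(0,Y)$, because $Y$
lies only in $D_0$. Suppose that it holds for $(k,v)$, and let $(j,u)$ be a
parent or a bidirected neighbor of $(k,v)$ in the query graph. The summand of
$(k,v)$ contains the world-$j$ copy of the wire between the two nodes. The
only other selected summand that contains this wire is that of $(j,u)$. Unless
it is selected in world $j$, that copy occurs once and averages to zero. Every
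node is reached from $(0,Y)$ by such steps, so the claim follows.

One term remains. Its wire part is an average of a nonnegative combination of
products of bits, and each such product averages to $0$ or $1$. Choosing
$\chi_v/2$ from $\pi_v$ for every passive $v$ gives a product that is
identically $1$, since each wire then occurs twice or is fixed at $1$. So the
wire part is positive.

The tag part requires each index $x_{k,v}$, and some latent variables of world
$k$, to have tag $k$. If $A\in\pa(D_k)$, it also requires $A$ to have tag
$a_k$ in world $k$. It is therefore positive when $\tilde\ba=\ba$, and zero
when $\tilde a_j\ne a_j$ and $A\in\pa(D_j)$.

It remains to show that each mask part is nonzero. Write $b=b_g$ and $d=d_g$,
and let $(k,b)$ be the node of $b$ in $\cB_g$. The constant $c_{g,b}$ occurs
only in the factor of this node. There it multiplies the world-$k$ copy of the
bit of the tree edge between $b$ and $d$. Only a factor of $d$ could cancel
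that bit. There are three cases.
\begin{itemize}
\item The edge is $d\to b$. Then $d$ is unrecorded, so $d\notin W$ by (ii) and
$d\ne A$ by (S2). The query graph then has a link into $(k,b)$ from a node of
$d$. This gives $d\in B_g$, so this case does not occur.
\item The edge is $b\leftrightarrow d$. Cancellation requires $d\in D_k$. Then
$d$ is in the district of $b$, and $d\in B_g$, which is false.
\item The edge is $b\to d$, with $b$ unrecorded. Cancellation requires a world
$k'$ with $d\in D_{k'}$ and $\lambda_{k'}(b)=k$. Then $(k,b)\to(k',d)$ is a
link, and again $d\in B_g$.
\end{itemize}
So every term containing $c_{g,b}$ averages to zero, and the mask part is
$1+O(\delta)$. There are finitely many masks, so all mask parts are positive
for small $\delta$. This proves (b).
\end{proof}

\section{Complete criterion, Theorem~\ref{thm:smooth}}

\begin{proof}
\textit{(b) implies (c).}
Fix a study $s$, and define $Q_s$ like $Q$ but with that study's kernels. Call
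$F\subseteq V\setminus X_s$ \emph{closed} if it contains the unrecorded
parents of its members. For closed $F$, let $\bar Q_s[F]$ be $Q_s[F]$ summed
over $F\setminus O_s$. Then $\bar Q_s[V\setminus X_s]=\P_s$. Both operations
in (S3) preserve closedness. We show that each can be carried out on
$\bar Q_s$.

Passing to a subset that is ancestral within $F$ is a summation. For the other
operation, let $F_1,\dots,F_r$ be the components of $F$ under links. Let
$o_1,\dots,o_q$ be the recorded members of $F$ in topological order. Let $F^i$
be the set of ancestors of $o_1,\dots,o_i$ within $F$, with $F^0=\emptyset$.
Different components share no latent or unrecorded variable, so
$\bar Q_s[F^i]=\prod_j\bar Q_s[F^i\cap F_j]$. Each member of
$F^i\setminus F^{i-1}$ has a directed path to $o_i$ on which only $o_i$ is
recorded. It thus lies in the component of $o_i$. Therefore
\[
\prod_{i:\,o_i\in F_j}\frac{\bar Q_s[F^i]}{\bar Q_s[F^{i-1}]}
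=\bar Q_s[F^q\cap F_j]=\bar Q_s[F_j].
\]
The last equality holds because the members of $F_j\setminus F^q$ are
unrecorded and have no child in $F^q$. Thus (S3) gives a formula for
$\bar Q_s[B]$. The same operations in study $0$ give $\p(w)$ and every
$Q[W_k]$.

Now let $\cB$ be supplied by study $s$. By (S1), the product of its district
factors in (\ref{eq:rep}) is $Q[B]$, evaluated at a single configuration of
$B\cup\pa(B)$. By (S2), $Q[B]=Q_s[B]$. An unrecorded member of $B$ is neither
$Y$ nor a covariate, and all children of its node lie in $\cB$. Its index thus
occurs in no other factor of (\ref{eq:rep}). Summing over these indices gives
$\bar Q_s[B]$. Doing so for every piece of a partition proves (c). It is
immediate that (c) implies (a).

\medskip\noindent\textit{(a) implies (b).}
Let $\Psi$ be a smooth formula on the state spaces of Lemma~\ref{lem:test},
and let $\P(\epsilon)$ collect the observed tables. Expand $\Psi$ around
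$\P(0)$ to order $|\cN|$. By Lemma~\ref{lem:test}(a), every monomial in the
resulting Taylor polynomial of $\Psi\{\P(\epsilon)\}$ is a product of
monomials $\epsilon_\cB$ of supplied pieces. By Lemma~\ref{lem:test}(b),
$\epsilon_\cN$ is one of these monomials. It is square-free, so the pieces in
that product partition $\cN$.

\medskip\noindent\textit{Effects.}
If $A\notin\pa(D_j)$, then (\ref{eq:rep}) does not involve $a_j$. Otherwise,
in the test models for $\ba$, the monomial $\epsilon_\cN$ has a nonzero
coefficient in $\theta(\ba)-\theta(\tilde\ba)$. By the preceding argument, a
smooth formula for the effect makes $\ba$ partitionable. The test models for
$\tilde\ba$ give the same conclusion for $\tilde\ba$. The converse follows
from (c).

\medskip\noindent\textit{Complexity.}
A proposed partition can be checked in polynomial time. For hardness we reduce
from exact cover \citep{Karp}, with nonempty sets $S_j$ of elements $e$. Take
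$K=0$, $W=\emptyset$, and the arrows $A\to Y$, $v_e\to Y$, and $h_j\to v_e$
for $e\in S_j$. The target records only $A$ and supplies nothing. One source
records everything and differs exactly at the $v_e$. It supplies $\{Y\}$ and
each $\{h_j\}$. For each $j$, another source omits only $h_j$ and differs
exactly outside $B_j=\{h_j\}\cup\{v_e:e\in S_j\}$. It supplies only $B_j$. A
partition exists if and only if an exact cover does.
\end{proof}

\section{At most one study with gaps, Theorem~\ref{thm:onegap}}

\begin{proof}
Let a study without gaps supply $\cB$, and suppose that some member of $B$ is
unrecorded. Follow a directed path from its node to $(0,Y)$. Each successive
node lies in $\cB$, so its variable is not randomized. That variable has an
unrecorded parent, so it is unrecorded too. Thus $Y\in B\setminus O_s$, which
contradicts (S2). Hence all members of $B$ are recorded, and $\cB$ is a single
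active district.

The pieces of the one remaining study are pairwise disjoint, and each is a
union of active districts. Suppose that every node lies in a supplied piece.
Take all pieces supplied by that study, together with the active districts
outside them. These are supplied and form a partition. All of these checks are
graph searches and take polynomial time.

Suppose instead that some node $n$ lies in no supplied piece. By
Lemma~\ref{lem:test}(a), no $\P_s$ depends on $\epsilon_n$. By
Lemma~\ref{lem:test}(b), $\theta(\ba)$ does depend on $\epsilon_n$, and so
does $\theta(\ba)-\theta(\tilde\ba)$ when $A\in\pa(D_j)$. Two test models that
differ only in $\epsilon_n$ then have the same data and different parameter
values. The same argument applies to $\tilde\ba$, and
Theorem~\ref{thm:smooth} completes the proof.
\end{proof}

\section{Undecidability, Theorem~\ref{thm:undec}}

We use two published results. Let $\Gamma$ be a finitely presented group and
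$\gamma$ a word in its generators. Say that $\gamma$ \emph{dies} if every
homomorphism from $\Gamma$ to a finite group sends $\gamma$ to the identity.
\begin{itemize}
\item No algorithm decides, from the presentation and $\gamma$, whether
$\gamma$ dies (\citealp{Slobodskoi}; see also \citealp{BW}).
\item Every finitely generated group of invertible real matrices is residually
finite \citep{Malcev}. Hence, if $\gamma$ dies, every finite-dimensional real
representation of $\Gamma$ sends $\gamma$ to the identity matrix $I$.
\end{itemize}

\begin{proof}
From $(\Gamma,\gamma)$ we compute a design in which the effect is
transportable if and only if $\gamma$ dies.

\medskip\noindent\textit{Step 1: a system of involutions.}
Let the alphabet $\mathcal X$ contain two letters $\alpha_z,\beta_z$ for each
generator $z$ of $\Gamma$, and three more letters $\sigma,\eta,J$. Rewrite
group words by replacing $z$ with $\alpha_z\beta_z$ and $z^{-1}$ with
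$\beta_z\alpha_z$. Let $\mu$ be the rewritten word
$\gamma\sigma\gamma^{-1}\sigma$. Let $\mathcal R$ consist of the words $xx$
for $x\in\mathcal X$, the rewritten relators of $\Gamma$, and
$J\eta\mu\eta\mu$.

A \emph{solution} assigns real square matrices $\rho(x)$ of a common size to
the letters, so that the product $\rho(r)$ equals $I$ for every
$r\in\mathcal R$. If $\gamma$ dies, every solution has $\rho(\gamma)=I$. Then
$\rho(\mu)=I$, and so $\rho(J)=I$.

If $\gamma$ does not die, there is a solution with $\rho(J)=-I$. To see this,
take a finite quotient $\Gamma_0$ in which $\gamma\neq1$. Embed it in the
wreath product $(\mathbb Z/2)^{\Gamma_0}\rtimes\Gamma_0$, and let $\sigma$ be
the indicator of the identity of $\Gamma_0$. Then $\mu$ has order two. Use the
regular representation of this finite group. Every permutation is a product of
two permutations that square to the identity, and this defines
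$\rho(\alpha_z)$ and $\rho(\beta_z)$. The permutation $\rho(\mu)$ swaps the
coordinates in pairs and fixes none. Let $\rho(\eta)$ be diagonal, with
entries $1$ and $-1$ on each pair. Then $\rho(\eta\mu\eta\mu)=-I$, and we set
$\rho(J)=-I$.

\medskip\noindent\textit{Step 2: the design.}
Let $\Sigma$ be the set of prefixes of words in $\mathcal R$. It includes the
empty word, written $1$, all letters, and the words of $\mathcal R$
themselves. Let $\Omega=\{p_c,q_c:c\in\Sigma\}$ be a set of distinct symbols.
The index $j$ is taken modulo $3$. The variables are $A$, $Y$, $Z_j$, $M_j$,
and $L_{j,\omega}$ for $\omega\in\Omega$. The parents of $M_j$ are $A$,
$Z_{j-1}$, $Z_j$ and all $L_{j,\omega}$. The parents of $Y$ are
$M_1,M_2,M_3$. There are no other edges.

The target records only $A$. For each $j$ there are sources of two kinds.
\begin{enumerate}[1)]
\item There is one source for each $\Lambda$ among $\{q_1\}$, $\{p_J\}$,
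$\{p_c,q_c\}$ with $c\in\Sigma$, and $\{p_r,q_1\}$ with $r\in\mathcal R$. It
omits $L_{j,\omega}$ for $\omega\notin\Lambda$. It shares the mechanism of
$M_j$ with the target.
\item There is one source for each $c\in\Sigma$ and $x\in\mathcal X$ with
$cx\in\Sigma$. Put $\Lambda=\{p_c,q_{cx}\}$ and $\Lambda'=\{p_x,q_1\}$. The
source omits $Z_j$, $L_{j,\omega}$ for $\omega\notin\Lambda$, and
$L_{j+1,\omega}$ for $\omega\notin\Lambda'$. It shares the mechanisms of $M_j$
and $M_{j+1}$ with the target.
\end{enumerate}
Each source records all remaining variables. It also shares the mechanisms of
$A,Y,Z_1,Z_2,Z_3$ and of its omitted variables. All other variables are in
$\Delta_s$. Since $A$ affects $Y$ only through the mediators, the indirect
effect equals the average treatment effect.

\medskip\noindent\textit{Step 3: if $\gamma$ dies, the effect is
transportable.}
Take two models with the same data. They have the same kernel for $Y$ and the
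same distributions for the $Z_j$. Fix a treatment level $a$ and mediator
values $(m_1,m_2,m_3)$. In the first model, let $N_j(l)$ be the matrix with
entries
\[
f_{M_j}(m_j\mid a,z_{j-1},z_j,l)\,\p(z_j),
\]
where $l$ is a value of $(L_{j,\omega})_{\omega\in\Omega}$, rows are indexed
by $z_{j-1}$, and columns by $z_j$. Define $\tilde N_j(l)$ likewise in the
second model.

For $E\subseteq\Omega$, let $R_j(E)$ be the mean of $N_j$ when the
$L_{j,\omega}$ are independent, with the second model's target distribution
for $\omega\in E$ and the first model's otherwise. Define $\tilde R_j(E)$ from
$\tilde N_j$ with the roles of the two models exchanged.

A source of the first kind reveals $N_j$ averaged over the omitted variables,
at every value of the recorded ones. A source of the second kind reveals the
corresponding average of $N_jN_{j+1}$. Average the recorded $L$'s under the
second model's distributions on $E$ and $E'$, and under the first model's
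elsewhere. For all $E\subseteq\Lambda$ and $E'\subseteq\Lambda'$, this gives
\begin{align}
R_j(E)&=\tilde R_j(\Lambda\setminus E) &&\text{(first kind),}\label{eq:k1}\\
R_j(E)R_{j+1}(E')&=\tilde R_j(\Lambda\setminus E)\,
\tilde R_{j+1}(\Lambda'\setminus E') &&\text{(second kind).}\label{eq:k2}
\end{align}
Put $H_j(c)=R_j(\{p_c\})$. By (\ref{eq:k1}),
\[
H_j(c)=\tilde R_j(\{q_c\}),\quad R_j(\emptyset)=H_j(1),\quad
\tilde R_j(\emptyset)=H_j(J),\quad H_j(r)=H_j(1)\ \ (r\in\mathcal R).
\]
By (\ref{eq:k2}), $H_j(c)H_{j+1}(x)=H_j(cx)H_{j+1}(1)$.

Let $H(c)$ be the square block matrix with $H_j(c)$ in block $(j-1,j)$ and
zeros elsewhere, and write $\Theta=H(1)$. Then
\[
H(c)H(x)=H(cx)\,\Theta\quad(cx\in\Sigma),\qquad
H(r)=\Theta\quad(r\in\mathcal R).
\]
Taking $c=1$ shows that $\Theta$ commutes with $H(x)$ for every letter $x$.
Induction on prefixes then gives
\begin{equation}\label{eq:rel}
H(x_1)\cdots H(x_n)=\Theta^n\qquad\text{for every }x_1\cdots x_n\in\mathcal R.
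\end{equation}

The target probability of $(m_1,m_2,m_3)$ under $a$ is
$\tr\{R_1(\emptyset)R_2(\emptyset)R_3(\emptyset)\}=\tr(\Theta^3)/3$ in the
first model. In the second model it is $\tr\{H(J)^3\}/3$. Split the space into
the kernel and the image of a large power of $\Theta$. Both subspaces are
invariant under every $H(x)$. On the kernel, $\Theta$ is nilpotent. So is
$H(J)$, because $H(J)^2=\Theta^2$ by (\ref{eq:rel}). On the image, $\Theta$ is
invertible, and $\rho(x)=H(x)\Theta^{-1}$ is a solution by (\ref{eq:rel}).
Step 1 gives $H(J)=\Theta$ there. The two traces are therefore equal. The
models agree on the target distribution of the mediators under each $a$, and
hence on the effect.

\medskip\noindent\textit{Step 4: if $\gamma$ does not die, the effect is not
transportable.}
Take a $d\times d$ solution with $\rho(J)=-I$. Define
\[
S(\emptyset)=I,\quad S(\{p_c\})=\rho(c),\quad S(\{q_c\})=-\rho(c),\quad
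S(\{p_c,q_{c'}\})=-\rho(c)^{-1}\rho(c'),
\]
and $S(E)=0$ for all other $E\subseteq\Omega$. Let $\Lambda=\{p_c,q_{c'}\}$
and $\Phi=\rho(c)^{-1}\rho(c')$. If $\Phi^2=I$, checking the four subsets
$E\subseteq\Lambda$ gives
\begin{equation}\label{eq:flip}
-S(\Lambda\setminus E)=S(E)\,\Phi .
\end{equation}
Equation (\ref{eq:flip}) also holds with $\Phi=I$ for $\Lambda=\{q_1\}$ and
$\Lambda=\{p_J\}$, since $S(\Lambda)=-I$ for both.

Every source of the first kind has $\Phi=I$. For a source of the second kind,
both $\Lambda$ and $\Lambda'$ have $\Phi=\rho(x)$. This matrix squares to $I$
and commutes with each $S(E')$, because $S(E')\in\{\pm I,\pm\rho(x)\}$ for
$E'\subseteq\Lambda'$. Hence
$S(\Lambda\setminus E)S(\Lambda'\setminus E')=S(E)S(E')$. Put
\[
\Pi=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
R(E)=S(E)\otimes\Pi,\qquad \tilde R(E)=-S(E)\otimes\Pi .
\]
Since $\Pi^2=\Pi$, these matrices satisfy (\ref{eq:k1}) and (\ref{eq:k2}) with
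$R_j=R$ and $\tilde R_j=\tilde R$. Their rows and columns sum to zero.

We now define two models. Let $A$ be uniform on $\{a',a^\star\}$, and let each
$Z_j$ be uniform on $2d$ points. In the target, each $L_{j,\omega}$ is
Bernoulli$(1/3)$ in the first model and Bernoulli$(2/3)$ in the second. For
any set of binary variables, the products of these two distributions form a
basis of the signed measures. So there are unique matrix functions $N(l)$ and
$\tilde N(l)$ whose means, taken as in Step 3, are $R(E)$ and $\tilde R(E)$
for all $E$. Their rows and columns also sum to zero. For $m\in\{-1,1\}$ and a
small $\varepsilon>0$, set
\[
f_{M_j}(m\mid a,z,z',l)=
\tfrac12\big[1+\varepsilon\,\mathbf 1\{a=a'\}\,m\,N(l)_{zz'}\big]
\]
in the first model, and use $\tilde N$ in the second. In both models, let $Y$
be binary with mean $1/2+m_1m_2m_3/4$ given the mediators, and let
$\ell(y)=y$. In each source, let the variables in $\Delta_s$ be uniform and
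independent of their parents. All kernels are positive.

In any source, the data of the two models can differ only in the conditional
distribution of the mediators whose mechanisms it shares with the target. For
a source of the first kind, this distribution is the same by (\ref{eq:k1}) and
the basis property. For a source of the second kind, the terms linear in
$\varepsilon$ vanish when $Z_j$ is averaged, because rows and columns sum to
zero. The quadratic terms agree by (\ref{eq:k2}) and the basis property. So
the two models have the same data. Their effects are
\[
\frac{\varepsilon^3\tr\{R(\emptyset)^3\}}{4(2d)^3}
=\frac{\varepsilon^3d}{4(2d)^3}
\qquad\text{and}\qquad
\frac{\varepsilon^3\tr\{\tilde R(\emptyset)^3\}}{4(2d)^3}
=-\frac{\varepsilon^3d}{4(2d)^3},
\]
which differ.

\medskip\noindent\textit{Step 5: conclusion.}
By Steps 3 and 4, an algorithm for transportability would decide whether
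$\gamma$ dies, which is impossible. For a design without bidirected edges and
for fixed state spaces, the existence of two models with equal data and
different effects is a first-order sentence over the reals. It is therefore
decidable \citep{Tarski}. Running through all state spaces enumerates the
designs in which the effect is not transportable. If the remaining designs
were also recursively enumerable, the problem would be decidable.
\end{proof}

\end{document}
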